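\documentclass[journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,bm,cite}
\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{prop}{Proposition}
\newtheorem{corl}{Corollary}
\theoremstyle{remark}
\newtheorem*{rem}{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\dist}{\mathrm{dist}}
\newcommand{\err}{\mathrm{err}}
\newcommand{\herr}{\widehat{\mathrm{err}}}
\newcommand{\dP}{\delta_{\mathcal P}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\begin{document}
\title{Block-sparse Recovery at the Rate of the Best Prior, Without the Prior}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We consider the recovery of a block-sparse signal with $q$ blocks from Gaussian measurements. Suppose that a partition of the blocks is given, together with the number of non-zero blocks in each part. Optimally weighted $\ell_{1,2}$ minimization is then known to need about $\sum_i\delta_i$ measurements, where $\delta_i$ is the cost of recovering the $i$th part alone. We show that neither the counts nor the partition have to be known. A single decoder, which solves polynomially many convex programs, attains this sum up to a factor $1+\varepsilon$ simultaneously for all partitions into intervals. For a partition into $L$ intervals, the additional cost is of order $L\log(eq/L)$ plus a logarithmic term. Recovery is exact without noise and stable with noise, and the order $L\log(eq/L)$ is necessary for stability. For clustered supports or long blocks, the number of measurements is $1+o(1)$ times the number of entries in the support.
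\end{abstract}

\section{Introduction}
\IEEEPARstart{I}{n} compressed sensing, a structured vector $\bm x\in\R^n$ is observed through
\begin{align}\label{eq.model}
\bm y=\bm A\bm x+\bm e\in\R^m,\qquad m\le n,
\end{align}
where $\bm e$ is noise. Here $\bm x$ consists of $q$ blocks $\bm x_1,\dots,\bm x_q$ of length $k=n/q$, of which $s$ are non-zero. When some regions hold more non-zero blocks than others, it pays to penalize them less. In the noiseless case one solves
\begin{align}\label{eq.P}
\mathsf P_{\bm w}:\quad\min_{\bm z}\ \|\bm z\|_{\bm w}:=\sum_{b=1}^q w_b\|\bm z_b\|\quad\text{s.t.}\quad \bm A\bm z=\bm y .
\end{align}

Daei, Haddadi and Amini \cite{DHA} tune $\bm w$ from two pieces of prior information: a partition $\mathcal P=\{\mathcal P_i\}_{i=1}^L$ of the blocks, and the number $s_i$ of non-zero blocks in each part. Their main theorem states that the tuned program needs $\dP=\sum_i\delta_i$ measurements, up to an error term, where $\delta_i$ is the number needed for the $i$th part alone. The saving over unweighted minimization can be large. To obtain it, however, one must know where the dense regions are and how dense they are. This work shows that both can be learned from the measurements themselves, at a cost of lower order.

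\subsection{Contributions}
Put $T_L=L\log(eq/L)+\log(n/\zeta)$. We construct a decoder that sees only $\bm A$, $\bm y$ and $k$. In the noiseless case it returns $\bm x$ with probability at least $1-\zeta$ once
\begin{align}\label{eq.intro}
m\ge\min_{\mathcal P}\Big[\dP+C\big(\dP^{2/3}T_L^{1/3}+T_L\big)\Big].
\end{align}
The minimum runs over all $2^{q-1}$ partitions into intervals, $L$ is the number of parts, and $C$ is an absolute constant. The bound holds for every block length, every sparsity level and all magnitudes of the entries. It strengthens the main theorem of \cite{DHA} in three ways.
\begin{enumerate}
\item \emph{The counts are not needed.} A given partition becomes a partition into intervals after renumbering the blocks. For fixed $k$ and $\zeta$, the remainder in \eqref{eq.intro} is $o(q)$ whenever $L=o(q)$.
\item \emph{The partition is not needed.} This is the main point. It extends to unknown regions of any shape in an image or a graph, provided their boundary is small (Corollary \ref{cor.graph}).
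\item \emph{The best partition can beat the given one.} For long blocks, \eqref{eq.intro} is $(1+o(1))ks$. This is smaller, by a factor of up to two, than what the weights of \cite{DHA} need with the prior in hand (Corollary \ref{cor.runs}).
\end{enumerate}
Theorem \ref{thm.main} also bounds the error under noise, and Proposition \ref{prop.lower} shows that a stable decoder cannot avoid the term $L\log(eq/L)$.

\subsection{Related works and Key Differences}
Thresholds for weighted $\ell_1$ minimization with a known prior are studied in \cite{KXAH,OKH,Flinth,Diaz}. For $k=1$, the sum rule appears in \cite{OKH,Flinth}. The block version in \cite{DHA} bounds the excess over $\dP$ by $2\sqrt q\sum_is_i^{-1/2}$. This is at least $2L^{3/2}$, so it is $o(q)$ only if $L=o(q^{2/3})$. Other error estimates are given in \cite{FM,DHAL}; that of \cite{FM} yields an excess $O(\sqrt{L\dP}+L)$. Such remainders can be smaller than ours, but they all concern weights computed from the true prior.

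Weights for known groups are learned by reweighting in \cite{AS}, and unknown partitions are estimated by a convex penalty in \cite{KK}. As far as we know, neither method has been shown to reach $\dP$. Model-based recovery \cite{CIHB} handles supports made of $J$ unknown runs with $O(s+J\log(n/J))$ measurements when $k=1$. Its guarantee is uniform in the signal, which ours is not, but its leading constant is not sharp.

The closest ideas come from adaptive tuning. Mousavi, Maleki and Baraniuk \cite{MMB} tune the threshold of approximate message passing (AMP) by Stein's unbiased risk estimate (SURE) \cite{Stein}. Miolane and Montanari \cite{MM} justify data-driven tuning of the Lasso through the Gaussian behavior of its debiased version. We borrow the idea of applying SURE to a debiased estimate. Those works tune one parameter at a time, with $m$ proportional to $n$. We must search exponentially many weight vectors, allow $m=o(n)$, and reach exact recovery.

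For this we bound the density of the debiased estimate by a Kac--Rice computation. That method has been used for asymptotics of empirical risk minimizers in \cite{MBB,AMS}. We also use held-out measurements as in \cite{Ward}, and a choice of penalty modeled on the square-root Lasso \cite{BCW}.

Section \ref{sec.prelim} collects known facts, and Section \ref{sec.model} describes the decoder. Section \ref{sec.learn} states the lemmas behind it. The main theorem is in Section \ref{sec.number}, and noise is discussed in Section \ref{sec.robust}. Proofs are in the Appendix.

\textit{Notation.} $\|\cdot\|$ is the Euclidean norm of a vector or the spectral norm of a matrix, and $(t)_+=\max\{t,0\}$. The projection onto a closed convex set $\mathcal C$ is $\Pi_{\mathcal C}$. The norm of a standard Gaussian vector in $\R^j$ is $\chi_j$. The letters $C,C',c'$ denote positive absolute constants that may change from line to line.

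\section{Preliminaries}\label{sec.prelim}
\subsection{Descent Cones and Statistical Dimension}
Let $\mathcal D(f,\bm x)$ be the closed cone generated by $\{\bm z-\bm x:f(\bm z)\le f(\bm x)\}$. The statistical dimension of a closed convex cone is $\delta(\mathcal C)=\E\|\Pi_{\mathcal C}\bm g\|^2$, with $\bm g$ standard Gaussian. The phase transition of $\mathsf P_{\bm w}$ occurs at $\delta(\mathcal D(\|\cdot\|_{\bm w},\bm x))$ \cite{ALMT}. For a partition $\mathcal P$ define
\begin{align*}
\delta_i=\delta\big(\mathcal D(\|\cdot\|_{1,2},\bm x_{\mathcal P_i})\big),\qquad \dP=\sum_{i=1}^L\delta_i ,
\end{align*}
where $\|\cdot\|_{1,2}$ has unit weights and the $i$th cone lies in $\R^{k|\mathcal P_i|}$. Thus $\delta_i\le k|\mathcal P_i|$, and $\delta_i=0$ if $s_i=0$.

If $\bm w$ is constant on each part, the product of these $L$ cones is contained in $\mathcal D(\|\cdot\|_{\bm w},\bm x)$. Hence no such $\bm w$ has a transition below $\dP$. For the same reason, refining a partition does not increase $\dP$.

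\subsection{Optimal Weights for a Known Prior}
The subdifferential $\partial\|\cdot\|_{\bm w}(\bm x)$ consists of the $\bm v$ with $\bm v_b=w_b\bm x_b/\|\bm x_b\|$ on the non-zero blocks and $\|\bm v_b\|\le w_b$ on the others. Let $\alpha_i=s_i/|\mathcal P_i|$. If $\bm w$ equals $\omega_i$ on $\mathcal P_i$, then
\begin{align*}
\E\,\dist^2(\bm g,\partial\|\cdot\|_{\bm w}(\bm x))=\sum_i|\mathcal P_i|\,\psi(\alpha_i,\omega_i),\qquad
\psi(\alpha,\omega)=\alpha(k+\omega^2)+(1-\alpha)\E(\chi_k-\omega)_+^2 .
\end{align*}
The weights of \cite{DHA} minimize $\psi(\alpha_i,\cdot)$. We let $\omega(\alpha)$ be the minimizer over $[1/n,n]$. This restriction raises the infimum by at most $n^{-2}+\E(\chi_k-n)_+^2\le Cn^{-2}$. Let $\bm w^*$ equal $\omega(\alpha_i)$ on $\mathcal P_i$.

We use \cite[Proposition 1]{FM}, in the form of \cite[Result 2]{DHAL}. It applies to a norm $f$ and a point $\bm x\ne\bm0$ for which some $\bm v_0\in\partial f(\bm x)$ is orthogonal to $\partial f(\bm x)-\bm v_0$, and it gives
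\[
\inf_{t\ge0}\E\,\dist(\bm g,t\partial f(\bm x))\le\sqrt{\delta(\mathcal D(f,\bm x))}+6 .
\]
The $\ell_{1,2}$ norm has this property, and the distance has variance at most one. So $|\mathcal P_i|\inf_\omega\psi(\alpha_i,\omega)\le(\sqrt{\delta_i}+6)^2+1$, which is also true when $s_i=0$. Summing over $i$ gives
\begin{align}\label{eq.oracle}
\E\,\dist^2(\bm g,\partial\|\cdot\|_{\bm w^*}(\bm x))\le\dP+12\sqrt{L\dP}+CL .
\end{align}

\subsection{Gaussian Inequalities}
A $1$-Lipschitz function of $\bm g$ deviates from its mean, or from its median, by at least $t$ in a given direction with probability at most $e^{-t^2/2}$.

Let $\bm B\in\R^{p\times n}$ be standard Gaussian and let $\mathcal K\subset\R^n$ be compact. Gordon's min-max inequality \cite{Gordon}, in the form of \cite[Theorem 3]{TOH} on two unit spheres, gives
\begin{align}\label{eq.gordon}
\PP\Big\{\min_{\|\bm d\|=1}\big(\|\bm B\bm d\|+\max_{\bm v\in\mathcal K}\ip{\bm v}{\bm d}\big)<1\Big\}\le2\,\PP\{\chi_p-\dist(\bm g,\mathcal K)\le1\},
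\end{align}
where $\chi_p$ and $\bm g$ are independent.

\section{Model and methodology}\label{sec.model}
In \eqref{eq.model}, $\bm x\neq\bm0$ is fixed and $\bm A$ has independent $N(0,1)$ entries. The noise $\bm e\sim N(\bm0,\sigma^2\bm I)$ is independent of $\bm A$, and $\sigma\ge0$ is known. The next three sections address the following questions.
\begin{enumerate}
\item How can a weight vector be assessed without knowing $\bm x$?
\item How many measurements suffice when the prior is unknown?
\item What happens under noise, and is the extra cost necessary?
\end{enumerate}

The decoder has a tolerance $\varepsilon\in(0,1)$. With a small absolute constant $c_0$, put
\begin{align*}
a=\frac{\varepsilon}{50},\quad m_0=\lceil am\rceil,\quad p=m-m_0,\quad \kappa=c_0a,\quad K=\lfloor\kappa^3p\rfloor,\quad\gamma=1+\frac1n .
\end{align*}
The \emph{grid} is $\mathcal G=\{\gamma^j:j\in\mathbb Z\}$, and $\lceil t\rceil_{\mathcal G}$ is $t$ rounded up to the grid.

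\emph{Candidate weights.} A candidate prior is a partition into intervals $I_1,I_2,\dots$ with a count $j_i\in\{0,\dots,|I_i|\}$ for each. Its \emph{length} is $\sum_i\lfloor\log_2(2|I_i|)\rfloor$, and its weight vector equals $\omega(j_i/|I_i|)$ on $I_i$. Let $\mathcal W$ consist of the constant vector $n\bm1$ and all $c\bm w$, where $c\in\mathcal G\cap[1,n^2]$ and $\bm w$ comes from a prior of length at most $K$.

There are fewer than $2^K$ sequences of positive integers with sum at most $K$. A summand $l$ allows at most $4^l$ pairs $(|I_i|,j_i)$. Hence, for large $n$,
\begin{align*}
|\mathcal W|\le n^28^K,\qquad \mathcal W\subset[1/n,n^3]^q .
\end{align*}

\emph{Estimates.} Split the rows into a training part $(\bm A_1,\bm y_1,\bm e_1)$ with $p$ rows and a validation part $(\bm A_0,\bm y_0)$ with $m_0$ rows. Define
\begin{align*}
\err(\bm z)^2=\frac{\|\bm z-\bm x\|^2+\sigma^2}{p},\qquad\herr(\bm z)^2=\frac{\|\bm y_0-\bm A_0\bm z\|^2}{m_0\,p}.
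\end{align*}
When a convex program has several solutions, we take the one of least norm. Let
\begin{align*}
\bm z(\lambda,\bm w)=\arg\min_{\bm z}\ \tfrac12\|\bm y_1-\bm A_1\bm z\|^2+\lambda\|\bm z\|_{\bm w},\qquad\bm r=\bm y_1-\bm A_1\bm z(\lambda,\bm w).
\end{align*}
The norm $\|\bm r\|$ is non-decreasing in $\lambda$ and at most $\|\bm y_1\|$. For $\tau\in\mathcal G$, let $\bm z_{\tau,\bm w}=\bm z(\lambda,\bm w)$, where $\lambda$ is the smallest grid point with $\lambda\ge\tau$ and $\|\bm r\|\le\lambda$. If $\lambda>\tau$, then $\|\bm r\|>\lambda/\gamma$ by minimality and monotonicity. So $\rho=\lceil\|\bm r\|\rceil_{\mathcal G}$ satisfies
\begin{align}\label{eq.cases}
\rho=\lambda\qquad\text{or}\qquad\rho\le\lambda=\tau .
\end{align}
Finally, for $\bm u\in\R^n$ put
\begin{align*}
U_{\bm w}(\bm u)=\sum_b\min\{\|\bm u_b\|,w_b\}^2,\qquad
D_{\bm w}(\bm u)=\sum_{b:\|\bm u_b\|>w_b}\Big(k-\frac{(k-1)w_b}{\|\bm u_b\|}\Big).
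\end{align*}

\emph{The decoder.} Start with the list $\mathcal L=\{n\bm 1\}$ and $\tau_0=\lceil\|\bm y_1\|\rceil_{\mathcal G}$. For $\tau=\tau_0,\tau_0/\gamma,\tau_0/\gamma^2,\dots$, as long as $\tau\ge\sigma/n$, perform the following round.
\begin{enumerate}
\item Among the $\bm z_{\tau,\bm w}$ with $\bm w\in\mathcal L$, select the one with least $\herr$. Call it $\bm z$, let $\bm r$ and $\rho$ be as above, and put $\hat\tau=\lceil\herr(\bm z)\rceil_{\mathcal G}$.
\item Compute
\begin{align*}
\bm u=\frac{\bm z}{\hat\tau}+\frac{\bm A_1^T\bm r}{\rho},\qquad
\Lambda=p-\frac{2\|\bm r\|^2}{\hat\tau\rho}+\frac{\|\bm A_1^T\bm r\|^2}{\rho^2}.
\end{align*}
Append to $\mathcal L$ a vector $\bm w^+\in\mathcal W$ that minimizes, to within $1$,
\begin{align*}
\widehat V(\bm w)=\max\{U_{\bm w}(\bm u)+2D_{\bm w}(\bm u)-\Lambda,\ \Lambda-U_{\bm w}(\bm u)\}.
\end{align*}
\item If $\sigma=0$, solve $\mathsf P_{\bm w^+}$ on the training rows. If the solution also fits the validation rows, return it and stop.
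\end{enumerate}
If $\sigma>0$, return the estimate with least $\herr$ among those selected in rounds with $\tau\le n^7\sigma$.

Step 2 takes polynomially many operations, although $\mathcal W$ is exponentially large. For a fixed factor $c$, the length, $U_{\bm w}$ and $D_{\bm w}$ are sums over the intervals. Each term is non-negative and depends only on the interval and its count, and each sum is at most $n^7$. Rounding the terms to multiples of $1/(6q)$ changes $\widehat V$ by at most $1/4$. Dynamic programming from left to right then lists all attainable values of the right endpoint and the three partial sums.

\section{Learning the Weights}\label{sec.learn}
In this section $n$ exceeds an absolute constant and $p\ge2$. We treat the noise as one more coordinate. Let $\bar{\bm x}=(\bm x,\sigma)$ and $\bm G=[\bm A_1,\bm e_1/\sigma]$; if $\sigma=0$, the last column is an independent Gaussian vector. Then $\bm G$ is standard Gaussian and $\bm y_1=\bm G\bar{\bm x}$.

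Let $\mathcal C_{\bm w}=\{\bm v\in\R^n:\|\bm v_b\|\le w_b\ \forall b\}\times\R$. For $t>0$ and $\bm g\in\R^{n+1}$, the \emph{pair of} $(t,\bm w,\bm g)$ is $(\bm h,\bm v)$, where
\begin{align*}
\bm v=\Pi_{\mathcal C_{\bm w}}(\bar{\bm x}/t+\bm g),\qquad\bm h=\bm g-\bm v .
\end{align*}
Thus $\bm h$ is the error of block soft thresholding applied to $\bar{\bm x}/t+\bm g$. The pair is characterized by $\bm h+\bm v=\bm g$ and the condition that $\bar{\bm x}/t+\bm h$ is normal to $\mathcal C_{\bm w}$ at $\bm v$. We assess $\bm w$ by
\begin{align}\label{eq.V}
V(t,\bm w,\bm g)=\|\bm h\|^2+2\big(\ip{\bm h}{\bm v}\big)_+=\max\{\|\bm h\|^2,\ \|\bm g\|^2-\|\bm v\|^2\}.
\end{align}

Now let $\bm z=\bm z(\lambda,\bm w)$ have residual $\bm r$, and let $\rho,t>0$. The \emph{effective noise} of $(\lambda,\bm w,\rho,t)$ is
\begin{align}\label{eq.eff}
\bm g_{\rm e}=\bm h+\bm v,\qquad\bm h=\frac{(\bm z,0)-\bar{\bm x}}{t},\qquad\bm v=\frac{\bm G^T\bm r}{\rho}.
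\end{align}
By the optimality condition for $\bm z$, this $(\bm h,\bm v)$ is the pair of $(t,(\lambda/\rho)\bm w,\bm g_{\rm e})$. Moreover,
\begin{align}\label{eq.ident}
\|\bm h\|^2=\frac{p\,\err(\bm z)^2}{t^2},\qquad\ip{\bm h}{\bm v}=-\frac{\|\bm r\|^2}{t\rho}.
\end{align}
Call $(\lambda,\bm w,\rho,t)$ \emph{matched} if
\begin{align*}
\rho/\gamma<\|\bm r\|\le\rho,\qquad|\err(\bm z)^2/t^2-1|\le\kappa,\qquad\|\bm G\|\le3\sqrt n .
\end{align*}
The first lemma says that a matched effective noise avoids any fixed set that is very unlikely for a Gaussian vector.

\begin{lem}\label{lem.density}
Fix $\lambda,\rho,t>0$, positive weights $\bm w$, and a Borel set $\mathcal E\subset\R^{n+1}$. With $\bm g$ standard Gaussian,
\[
\PP\{(\lambda,\bm w,\rho,t)\text{ is matched and }\bm g_{\rm e}\in\mathcal E\}\le Cn^3\,\frac t\rho\,e^{\kappa^2p}\,\PP\{\bm g\in\mathcal E\}.
\]
\end{lem}
Proof. See Appendix \ref{app.density}.

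The next lemma will show that $\widehat V$ estimates $V$. It is an exponential counterpart of the second order Stein formula in \cite{BZ}.

\begin{lem}\label{lem.stein}
Fix $t$ and $\bm w$, and let $\bm g$ be standard Gaussian. Let $(\bm h,\bm v)$ be the pair of $(t,\bm w,\bm g)$, and let $D$ be $D_{\bm w}$ evaluated at the first $n$ coordinates of $\bar{\bm x}/t+\bm g$. With probability at least $1-2e^{-a^2p}$,
\begin{align}\label{eq.stein}
|\ip{\bm g}{\bm h}-D|\le a(\|\bm h\|^2+D+p).
\end{align}
\end{lem}
Proof. See Appendix \ref{app.stein}.

The remaining two lemmas are deterministic. The first finds a multiple of $\bm w^*$ with small $V$. The second shows that a small $V$ for one noise vector bounds the error for every nearby noise vector. Put $\mathcal K^*=\partial\|\cdot\|_{\bm w^*}(\bm x)\times\{0\}$.

\begin{lem}\label{lem.oracle}
Let $t>0$, $\|\bm g\|\le2\sqrt n$ and $\dist^2(\bm g,\mathcal K^*)\le n$. Then some $c\in\mathcal G\cap[1,n^2]$ satisfies
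\[
V(t,c\bm w^*,\bm g)\le\dist^2(\bm g,\mathcal K^*)+\sigma^2/t^2+7 .
\]
\end{lem}
Proof. See Appendix \ref{app.oracle}.

\begin{lem}\label{lem.compare}
Let $t\le t'$ and $c\ge1$, and let $(\bm h',\bm v')$ be the pair of $(t',c\bm w,\bm g')$. Suppose that $c=1$ or $\ip{\bm h'}{\bm v'}\ge-1$. Then, for every $\bm g$,
\[
\|\bm h'\|\le\sqrt{V(t,\bm w,\bm g)+2}+2\|\bm g-\bm g'\| .
\]
\end{lem}
Proof. See Appendix \ref{app.compare}.

\section{Number of Measurements for Successful Recovery}\label{sec.number}
Let $R=\|\bm x\|/\min\{\|\bm x_b\|:\bm x_b\ne\bm0\}$ if $\sigma=0$, and $R=1+\|\bm x\|/\sigma$ otherwise. This ratio affects only the running time. We assume exact arithmetic and exact solutions of the convex programs.

\begin{thm}\label{thm.main}
There are absolute constants $c_0,C>0$ with the following property. Let $\varepsilon,\zeta\in(0,1)$. Suppose that some partition $\mathcal P$ into $L$ intervals, unknown to the decoder, satisfies
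\begin{align}\label{eq.hyp}
(1-\varepsilon)m>\dP,\qquad m\ge C\varepsilon^{-3}\Big(L\log\frac{eq}{L}+\log\frac n\zeta\Big).
\end{align}
Then, with probability at least $1-\zeta$, the decoder stops after $O(n\log(nR))$ rounds and its output satisfies
\begin{align}\label{eq.main}
\|\hat{\bm x}-\bm x\|^2\le\sigma^2\,\frac{\dP+\varepsilon m}{m-\dP-\varepsilon m}.
\end{align}
In particular, $\hat{\bm x}=\bm x$ if $\sigma=0$. On the same event, the number of convex programs and arithmetic operations is polynomial in $n$ and $\log R$.
\end{thm}
Proof. See Appendix \ref{app.main}.

In the following corollaries $\sigma=0$, and recovery means exact recovery with probability at least $1-\zeta$, at polynomial cost as above.

\begin{corl}\label{cor.free}
A decoder whose only inputs are $\bm A$, $\bm y$ and $k$ recovers $\bm x$ under condition \eqref{eq.intro}.
\end{corl}

\begin{corl}\label{cor.graph}
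Let the blocks be the vertices of a known connected graph, numbered in depth-first order. Let $\mathcal P$ be any unknown partition, with $E$ edges joining different parts, and put $T=T_{\min\{q,2E+1\}}$. The same decoder recovers $\bm x$ once $m\ge\dP+C(\dP^{2/3}T^{1/3}+T)$.
\end{corl}

\begin{corl}\label{cor.runs}
Suppose that the block support is a union of $J\le q$ unknown intervals. The same decoder recovers $\bm x$ if, for some $\varepsilon\in(0,1)$,
\[
m\ge(1+\varepsilon)ks+C\varepsilon^{-2}\big(J\log(eq/J)+\log(n/\zeta)\big).
\]
\end{corl}
Proofs. See Appendix \ref{app.cor}.

One may always take $J=s$. Fix $q$, $\zeta$, the support and a partition, and let $k\to\infty$. Corollary \ref{cor.runs} then needs $(1+o(1))ks$ measurements, which is asymptotically the number of unknown non-zero entries. In contrast, $\inf_\omega\psi(\alpha,\omega)/k\to\alpha(2-\alpha)$. By the estimate of \cite{FM}, and since $\delta_i\le|\mathcal P_i|\inf_\omega\psi(\alpha_i,\omega)$, the best weights for that partition need $(1+o(1))k\sum_is_i(2-\alpha_i)$.

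\begin{rem}[Prior work]
For long blocks, the rate $(1+o(1))ks$ is also attained by AMP with James--Stein shrinkage \cite{DJM}, in the asymptotic setting where $s$ and $m$ are proportional to $q$. Corollary \ref{cor.runs} is non-asymptotic and also covers clustered supports with $k=1$.
\end{rem}

\section{Robustness Analysis}\label{sec.robust}
For a fixed convex regularizer with transition point $\delta$, the optimally tuned Lasso has small-noise squared error asymptotic to $\sigma^2\delta/(m-\delta)$ \cite{OTH}. The bound \eqref{eq.main} is this expression with $\delta=\dP+\varepsilon m$. Thus the decoder also matches the noise sensitivity of the optimal weights, up to the tolerance $\varepsilon$.

The second condition in \eqref{eq.hyp} has the right order. This follows from a standard use of Fano's inequality, as in \cite{RWY}.

\begin{prop}\label{prop.lower}
Let $\sigma>0$ and $q\ge64s$. Suppose that a decoder, of any complexity, achieves $\|\hat{\bm x}-\bm x\|\le\sigma$ with probability at least $1/2$ for each $\bm x$ with $s$ non-zero blocks. Then $m\ge\frac18s\log\lfloor q/s\rfloor$.
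\end{prop}
Proof. See Appendix \ref{app.lower}.

Each such $\bm x$ has a partition into $L\le2s+1$ intervals with $\dP\le ks$. For $\varepsilon=1/4$ and $m\ge4ks$, the first condition in \eqref{eq.hyp} holds and the right side of \eqref{eq.main} is at most $\sigma^2$. So, for fixed $k$ and $q/L\to\infty$, no decoder allows $L\log(eq/L)$ to be replaced by a term of smaller order.

\section{Conclusion}
The sum rule for optimally weighted $\ell_{1,2}$ minimization remains attainable, to first order, when the prior is unknown, provided the prior has a description that is short compared with $m$. We have not optimized the constants or the running time. We do not know whether the remainder $\dP^{2/3}T_L^{1/3}$ can be reduced to $\sqrt{\dP T_L}$; in our proof the loss comes from the validation rows.

\appendix
\subsection{Proof of Lemma \ref{lem.density}}\label{app.density}
Put $N=n+1$ and $\theta=t/\rho$. Let $f(\bm z,z_0)$ equal $\lambda\|\bm z\|_{\bm w}$ if $z_0=0$, and $+\infty$ otherwise. For $\bm\xi\in\R^N$ define
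\[
\bm\eta=\bm\xi-\Pi_{\mathcal C_{\theta\lambda\bm w}}\bm\xi,\qquad\bm\phi=(\bm\xi-\bm\eta)/\theta,\qquad\bm d=\bm\eta-\bar{\bm x}.
\]
The map $\bm\xi\mapsto(\bm\eta,\bm\phi)$ is a Lipschitz parametrization of the graph of $\partial f$. Almost everywhere, the Jacobian $\bm J$ of $\bm\eta$ is symmetric with $\bm0\preceq\bm J\preceq\bm I$. On the open set $\Omega=\{\ip{\bm d}{\bm\phi}<0\}$ put $\beta=\sqrt{-\ip{\bm d}{\bm\phi}}$.

We bound the density of $\bm\xi^\circ=\bar{\bm x}+t\bm g_{\rm e}=(\bm z,0)+\theta\bm G^T\bm r$. At this point $\bm\eta=(\bm z,0)$, $\bm\phi=\bm G^T\bm r=-\bm G^T\bm G\bm d$ and $\beta=\|\bm r\|$.

\emph{A density and a conditional law.} Fix $\bm\xi\in\Omega$. The component of $\bm G^T\bm G\bm d$ along $\bm d/\|\bm d\|$ is $\|\bm d\|\chi_p^2$. Given $\bm G\bm d$, the orthogonal component is centered Gaussian with covariance $\|\bm G\bm d\|^2\bm I_{N-1}$. Hence the density of $\bm G^T\bm G\bm d$ at $-\bm\phi$ is
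\begin{align}\label{eq.pi}
\varpi(\bm\xi)=\frac{\sqrt{2\pi}\,(\beta/\|\bm d\|)^{p-1}}{2^{p/2}\Gamma(p/2)}\,(2\pi\beta^2)^{-N/2}\exp\Big(-\frac{\|\bm\phi\|^2}{2\beta^2}\Big).
\end{align}
Decompose $\R^p$ along $\bm G\bm d$ and its orthogonal complement. This shows that, given $\bm G^T\bm G\bm d=-\bm\phi$, the matrix $\bm G^T\bm G$ has the law of
\begin{align}\label{eq.M}
\bm M=\frac{\bm\phi\bm\phi^T}{\beta^2}+\sum_{j=1}^{p-1}\bm b_j\bm b_j^T,
\end{align}
where the $\bm b_j$ are independent standard Gaussian vectors in $\bm d^\perp$.

\emph{The Kac--Rice inequality.} We claim that, for Borel $\mathcal U\subset\Omega$,
\begin{align}\label{eq.KR}
\PP\{\bm\xi^\circ\in\mathcal U\}\le\int_{\mathcal U}\varpi(\bm\xi)\,\E\big|\det\big(\bm M\bm J+(\bm I-\bm J)/\theta\big)\big|\,d\bm\xi .
\end{align}
The integrand is locally bounded on $\Omega$. By regularity of measures, it suffices to treat open $\mathcal U$ with compact closure in $\Omega$.

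For $\mu>0$ let $F_\mu(\bm\xi)=\bm G^T\bm G\bm d+\bm\phi+\mu\bm\eta$. For $\bm o\in\R^N$, let $\bm\eta_{\mu,\bm o}$ minimize
\[
\tfrac12\|\bm G(\bm\eta-\bar{\bm x})\|^2+f(\bm\eta)+\tfrac\mu2\|\bm\eta\|^2-\ip{\bm o}{\bm\eta}.
\]
Its optimality condition gives a solution of $F_\mu(\bm\xi)=\bm o$, namely
\[
\bm\xi=\bm\eta_{\mu,\bm o}+\theta\big(\bm o-\mu\bm\eta_{\mu,\bm o}-\bm G^T\bm G(\bm\eta_{\mu,\bm o}-\bar{\bm x})\big).
\]
As $\mu\to0$, the point $\bm\eta_{\mu,\bm0}$ tends to the least-norm minimizer $(\bm z,0)$. By strong convexity, $\|\bm\eta_{\mu,\bm o}-\bm\eta_{\mu,\bm0}\|\le\|\bm o\|/\mu$. So these solutions tend to $\bm\xi^\circ$, uniformly over the ball $\mathcal B_\mu=\{\|\bm o\|\le\mu^2\}$.

If $\bm\xi^\circ\in\mathcal U$, it follows that $F_\mu(\mathcal U)\supset\mathcal B_\mu$ for small $\mu$. The area formula for Lipschitz maps then gives
\[
\bm1\{\bm\xi^\circ\in\mathcal U\}\le\liminf_{\mu\to0}\frac1{\mathrm{vol}\,\mathcal B_\mu}\int_{\mathcal U}\bm1\{F_\mu(\bm\xi)\in\mathcal B_\mu\}\,|\det\nabla F_\mu(\bm\xi)|\,d\bm\xi ,
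\]
where $\nabla F_\mu=(\bm G^T\bm G+\mu\bm I)\bm J+(\bm I-\bm J)/\theta$.

Take expectations along a sequence $\mu\to0$, using Fatou's lemma and Fubini's theorem, and condition on $F_\mu(\bm\xi)=\bm o$. The density and the conditional law are \eqref{eq.pi} and \eqref{eq.M} with $\bm\phi+\mu\bm\eta-\bm o$ in place of $\bm\phi$. For small $\mu$, the resulting integrand is bounded on $\mathcal U\times\mathcal B_\mu$, and it is continuous in $(\mu,\bm o)$. Bounded convergence proves \eqref{eq.KR}.

\emph{The determinant.} First let $\bm J$ be any invertible symmetric matrix between $\bm0$ and $\bm I$, and put $\bm H=(\bm J^{-1}-\bm I)/\theta\succeq\bm0$. The determinant in \eqref{eq.KR} is $\det\bm J\det(\bm M+\bm H)$.

For $\bm S\succeq\bm0$ we have $\det(\bm S+\bm b\bm b^T)=\det\bm S+\bm b^T\mathrm{adj}(\bm S)\bm b$, with $\mathrm{adj}(\bm S)\succeq\bm0$. So replacing each $\bm b_j$ by a standard Gaussian vector in $\R^N$ cannot lower the expectation. Replacing $\bm\phi/\beta$ by such a vector costs a factor of at most $B=\max\{1,\|\bm\phi\|^2/\beta^2\}$.

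The result is a Wishart matrix with $p$ degrees of freedom, whose principal $j\times j$ minors have mean $p!/(p-j)!$. Let $e_l(\bm H)$ be the $l$th elementary symmetric function of the eigenvalues of $\bm H$. Diagonalizing $\bm H$ and using $1/(p-j)!\le\theta^{p-j}e^{1/\theta}$, we get
\[
\E\det(\bm M+\bm H)\le B\sum_{j=0}^p\frac{p!}{(p-j)!}\,e_{N-j}(\bm H)\le B\,p!\,e^{1/\theta}\theta^{p-N}\det(\bm I+\theta\bm H).
\]
Since $\det(\bm I+\theta\bm H)=1/\det\bm J$, the expectation in \eqref{eq.KR} is at most $B\,p!\,e^{1/\theta}\theta^{p-N}$. By continuity, this also holds for singular $\bm J$.

\emph{Conclusion.} Put $Q=\|\bm d\|^2/(\theta\beta)^2$. From $\bm\xi-\bar{\bm x}=\bm d+\theta\bm\phi$ we obtain
\[
\frac{\|\bm\xi-\bar{\bm x}\|^2}{(\theta\beta)^2}=Q-\frac2\theta+\frac{\|\bm\phi\|^2}{\beta^2}.
\]
Stirling's formula gives $p!/(2^{p/2}\Gamma(p/2))\le p(p/e)^{p/2}$. Let $\varphi_l$ be the density of $N(\bar{\bm x},l^2\bm I)$. The factors $e^{\pm1/\theta}$ cancel, and the integrand in \eqref{eq.KR} is at most
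\[
B\,\theta p\sqrt{2\pi Q}\,\exp\Big\{\frac p2\Big(\frac Qp-1-\log\frac Qp\Big)\Big\}\,\varphi_{\theta\beta}(\bm\xi).
\]
On the matched event, $\bm\xi^\circ$ lies in the set where $B\le9n$, $t/\gamma<\theta\beta\le t$ and $1-\kappa\le Q/p\le\gamma^2(1+\kappa)$. On this set $\varphi_{\theta\beta}\le\gamma^N\varphi_t\le4\varphi_t$. Since $l-1-\log l\le(l-1)^2$ for $l\ge1/2$, the exponent is at most $\frac p2(\kappa+5/n)^2\le\kappa^2p+C$. Integrating over the part of this set inside $\bar{\bm x}+t\mathcal E$ proves the lemma. \qed

\subsection{Proof of Lemma \ref{lem.stein}}\label{app.stein}
The map $\bm g\mapsto\bm h$ is $1$-Lipschitz. Almost everywhere, its Jacobian $\bm J$ is symmetric, has eigenvalues in $[0,1]$, and has trace $D$. For $l=\pm a$, the map $\bm g\mapsto\bm g-l\bm h$ is a bi-Lipschitz bijection. Changing variables in the Gaussian integral gives
\[
\E\Big[\det(\bm I-l\bm J)\exp\big(l\ip{\bm g}{\bm h}-\tfrac12l^2\|\bm h\|^2\big)\Big]=1 .
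\]
Also $\log\det(\bm I-l\bm J)\ge-lD-l^2D$. Hence $\E\exp\{l(\ip{\bm g}{\bm h}-D)-a^2(\|\bm h\|^2+D)\}\le1$. Apply Markov's inequality for both signs. \qed

\subsection{Proof of Lemma \ref{lem.oracle}}\label{app.oracle}
The last coordinate adds $\sigma^2/t^2$ to $\|\bm h\|^2$ and at most $g_{n+1}^2$ to $\|\bm g\|^2-\|\bm v\|^2$. It adds exactly $g_{n+1}^2$ to the squared distance. We may therefore drop it and work in $\R^n$.

Let $(\bm h,\bm v)$ be the pair for $c\bm w^*$, and put $\Delta(c)=\|\bm x/t+\bm h\|_{\bm w^*}-\|\bm x/t\|_{\bm w^*}$. This function is continuous, and it is negative for large $c$. Take the smallest real $c\ge1$ with $\Delta=\Delta(c)\le0$. Then $c=1$ or $\Delta=0$.

Since $\bm v/c$ is a subgradient at $\bm x/t+\bm h$, we have $\ip{\bm h}{\bm v}\ge c\Delta=\Delta$. Thus $(\ip{\bm h}{\bm v})_+\le\ip{\bm h}{\bm v}-\Delta$. Every $\bm\phi\in\partial\|\cdot\|_{\bm w^*}(\bm x)$ satisfies $\Delta\ge\ip{\bm\phi}{\bm h}$, so
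\[
V\le2\ip{\bm g}{\bm h}-\|\bm h\|^2-2\Delta\le2\ip{\bm g-\bm\phi}{\bm h}-\|\bm h\|^2\le\|\bm g-\bm\phi\|^2 .
\]
In particular, $\|\bm h\|\le\sqrt n$ and $\|\bm v\|\le3\sqrt n$.

If $c>1$, then $\bm x/t+\bm h\ne\bm0$. Some block then has $\|\bm v_b\|=cw_b^*\ge c/n$, so $c\le3n^{3/2}$. Finally, round $c$ up to the grid. This multiplies each $\bm v_b$ by a factor in $[1,\gamma]$. So $\|\bm g\|^2-\|\bm v\|^2$ does not increase, while $\bm h$ moves by at most $3/\sqrt n$ and $\|\bm h\|^2$ grows by at most $7$. \qed

\subsection{Proof of Lemma \ref{lem.compare}}\label{app.compare}
Let $(\bm h,\bm v)$ be the pair of $(t,\bm w,\bm g)$. Put $\beta=t/t'$, $\vartheta=\beta/c\in(0,1]$ and $\bm d=\bm v-\bm v'=\bm h'-\bm h+\bm g-\bm g'$. Since $\bm v'/c\in\mathcal C_{\bm w}$ and $c\bm v\in\mathcal C_{c\bm w}$, the normality conditions give
\[
\ip{\bar{\bm x}/t+\bm h}{\bm v-\bm v'/c}\ge0\ge\ip{\bar{\bm x}/t'+\bm h'}{\bm v-\bm v'/c}.
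\]
Eliminating $\bar{\bm x}$ yields $\ip{\beta\bm h-\bm h'}{\bm v-\bm v'/c}\ge0$. After expansion, this is the first inequality in
\[
\vartheta\ip{\bm d}{\bm h'-\bm h}+(1-\vartheta)\ip{\bm d}{\bm h'}
\le\Big(1-\frac1c\Big)\big(\beta\ip{\bm h}{\bm v}-\ip{\bm h'}{\bm v'}\big)
\le(1-\vartheta)\big((\ip{\bm h}{\bm v})_++1\big).
\]
The second inequality uses the hypothesis.

If $\ip{\bm d}{\bm h'-\bm h}\le0$, then $\|\bm h'-\bm h\|\le\|\bm g-\bm g'\|$ and the claim follows. Otherwise $\vartheta<1$ and $\ip{\bm d}{\bm h'}\le(\ip{\bm h}{\bm v})_++1$. Using $\|\bm h'\|^2-\|\bm h\|^2\le2\ip{\bm h'-\bm h}{\bm h'}$, we get
\[
\|\bm h'\|^2\le V(t,\bm w,\bm g)+2+2\|\bm g-\bm g'\|\,\|\bm h'\| ,
\]
which again implies the claim. \qed

\subsection{Proof of Theorem \ref{thm.main}}\label{app.main}
We choose $c_0$ small and then $C$ large. By \eqref{eq.hyp}, we may then assume that $n$, $\kappa n$ and $a^3p$ exceed any given absolute constant.

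The true prior has length at most $L\log_2(2q/L)\le K$. So $c\bm w^*\in\mathcal W$ for all $c\in\mathcal G\cap[1,n^2]$. By \eqref{eq.oracle}, a standard Gaussian $\bm g$ has $\E\,\dist^2(\bm g,\mathcal K^*)\le\dP+ap$. Also $p\ge(1-2a)m$, so
\begin{align}\label{eq.X}
X:=p-\dP-37ap\ge m-\dP-39am\ge11am .
\end{align}
Put $\tau_*=\sigma/\sqrt X$.

\emph{Step 1: critical scales and good weights.} The \emph{magnitudes} are the non-zero numbers among $\sigma$ and the $\|\bm x_b\|$. A grid point is \emph{critical} if it is within a factor $n^7$ of a magnitude. There are at most $n^3$ critical points, whatever the value of $R$. For critical $\tau$ and $\bm w\in\mathcal W$, let
\[
\mathcal S(\tau,\bm w)=\{\bm g:\ \|\bm g\|\le3\sqrt n\ \text{ and }\ V(t,\bm w,\bm g)\le(1-10a)p\ \text{ for some }0<t\le\tau\}.
\]
Call $\bm w$ \emph{good at} $\tau$ if a standard Gaussian $\bm g$ satisfies
\[
\PP\{\dist(\bm g,\mathcal S(\tau,\bm w))\le a\sqrt p\}>e^{-a^2p/8}.
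\]
This property does not depend on the data. For a good $\bm w$, concentration shows that the median of the distance is at most $\frac32a\sqrt p$. Hence
\begin{align}\label{eq.good}
\PP\{\dist(\bm g,\mathcal S(\tau,\bm w))>2a\sqrt p\}\le e^{-a^2p/8}.
\end{align}

We also need an estimate for large blocks. Let $\bm w\in\mathcal W$, $\|\bm g\|\le3\sqrt n$ and $\|\bm x_b\|\ge n^6t$. In the pair of $(t,\bm w,\bm g)$, the block $\bm v_b$ is $w_b$ times the direction of $\bm x_b/t+\bm g_b$. Therefore
\begin{align}\label{eq.large}
\big\|\bm v_b-w_b\bm x_b/\|\bm x_b\|\big\|\le2w_b\|\bm g_b\|\,t/\|\bm x_b\|\le2n^{-3}\|\bm g_b\| .
\end{align}
Let $\bm x^\tau$ be $\bm x$ with all blocks of norm below $n^6\tau$ set to zero.

\emph{Step 2: the favorable event.} We require four properties.
\begin{itemize}
\item[(E1)] $\|\bm G\|\le3\sqrt n$ and $\|\bm y_1\|\ge\|\bar{\bm x}\|$.
\item[(E2)] For all critical $\tau$ and $\bm w\in\mathcal W$, the estimate $\bm z_{\tau,\bm w}$ has $|\herr^2-\err^2|\le\frac\kappa2\err^2$.
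\item[(E3)] For all critical $\tau$, all $\bm w$ good at $\tau$, and all $\bm d\in\R^n$,
\[
\|\bm d\|\le\|\bm A_1\bm d\|+\|\bm x^\tau+\bm d\|_{\bm w}-\|\bm x^\tau\|_{\bm w}.
\]
\item[(E4)] Let $\tau$ be critical, $\bm w\in\mathcal W$ and $\lambda,\rho,t\in\mathcal G\cap[n^{-12}\tau,n^{12}\tau]$. If $(\lambda,\bm w,\rho,t)$ is matched, then for all $\bm w'\in\mathcal W$ and all critical $\tau'$:
\begin{itemize}
\item[(a)] $\|\bm g_{\rm e}\|\le2\sqrt n$ and $\dist^2(\bm g_{\rm e},\mathcal K^*)\le\dP+2ap$;
\item[(b)] inequality \eqref{eq.stein} holds for $(t,\bm w',\bm g_{\rm e})$;
\item[(c)] $\dist(\bm g_{\rm e},\mathcal S(\tau',\bm w'))$ is at most $2a\sqrt p$ if $\bm w'$ is good at $\tau'$, and exceeds $a\sqrt p$ if it is not.
\end{itemize}
\end{itemize}

Property (E1) fails with probability at most $2e^{-c'p}$. Each $\bm z_{\tau,\bm w}$ depends only on the training rows, so $\herr^2/\err^2$ has the law of $\chi^2_{m_0}/m_0$. Each instance of (E2) therefore fails with probability at most $2e^{-c'\kappa^2ap}$.

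For (E3), let $\mathcal K=\partial\|\cdot\|_{\bm w}(\bm x^\tau)$. By \eqref{eq.large}, the first $n$ coordinates of any point of $\mathcal S(\tau,\bm w)$ are within $\|\bm h\|+1\le(1-5a)\sqrt p+1$ of $\mathcal K$. By \eqref{eq.good}, a standard Gaussian vector is within $(1-3a)\sqrt p+1$ of $\mathcal K$, except with probability $e^{-a^2p/8}$. Now \eqref{eq.gordon} and the subgradient inequality show that (E3) fails for a given $(\tau,\bm w)$ with probability at most $Ce^{-c'a^2p}$.

For a standard Gaussian vector, each condition in (E4) fails with probability at most $2e^{-a^2p/8}$. This follows from concentration for (a), from Lemma \ref{lem.stein} for (b), and from Step 1 for (c). Lemma \ref{lem.density} multiplies this bound by at most $Cn^{27}e^{\kappa^2p}$.

There are at most $n^{C'}64^K$ conditions in all, and $K\le c_0^3a^3p$. For small $c_0$, the total failure probability is at most $n^{C'}\exp(-c'c_0^2a^3p)$. By \eqref{eq.hyp}, this is at most $\zeta$. We assume (E1)--(E4) from now on, and $\tau$ denotes a critical point with $\sigma/n\le\tau\le\tau_0$.

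\emph{Step 3: range of the parameters.} Let $\bm w\in\mathcal W$ and $\bm z=\bm z_{\tau,\bm w}$, with its $\lambda$, $\bm r$ and $\rho$. If $\bm z=\bm0$, then $\|\bm r\|=\|\bm y_1\|\ge\tau/2$. Otherwise optimality gives $\|\bm A_1^T\bm r\|\ge\lambda/n$. In both cases (E1) yields
\[
n^{-2}\tau\le\|\bm r\|\le3n\,\err(\bm z).
\]
Suppose that $\err(\bm z)\le n^{10}\tau$ and that $t$ is within a factor $2$ of $\err(\bm z)$. Using \eqref{eq.cases}, we obtain
\begin{align}\label{eq.range}
\lambda,\rho,t\in[n^{-4}\tau,n^{12}\tau].
\end{align}

\emph{Step 4: if $\bm w$ is good at $\tau$, then $\err(\bm z_{\tau,\bm w})\le\tau$.} We first prove a crude bound. Put $\bm z=\bm z_{\tau,\bm w}$ and $\bm d=\bm z-\bm x$, so that $\bm A_1\bm d=\bm e_1-\bm r$. The vector $\bm A_1^T\bm r/\lambda$ is a subgradient at $\bm z$, and $\|\bm r\|\le\lambda$. Hence
\[
\|\bm z\|_{\bm w}-\|\bm x\|_{\bm w}\le\ip{\bm e_1-\bm r}{\bm r}/\lambda\le\|\bm e_1\|-\|\bm r\|^2/\lambda .
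\]
Since $\|\bm x-\bm x^\tau\|_{\bm w}\le n^{10}\tau$, property (E3) gives
\[
\|\bm d\|\le\|\bm r\|\big(1-\|\bm r\|/\lambda\big)+2\|\bm e_1\|+2n^{10}\tau .
\]
By \eqref{eq.cases}, the first term is at most $\max\{\tau,\|\bm r\|/n\}$. Also $\|\bm r\|\le3\sqrt n(\|\bm d\|+\sigma)$, $\|\bm e_1\|\le3\sqrt n\sigma$ and $\sigma\le n\tau$. It follows that $\|\bm d\|\le3n^{10}\tau$, and so $\err(\bm z)\le n^{10}\tau$.

Suppose now that $\err(\bm z)>\tau$. Let $t'\ge\tau$ be $\err(\bm z)$ rounded down to the grid. Then $(\lambda,\bm w,\rho,t')$ is matched, and (E4) applies by \eqref{eq.range}. Let $(\bm h',\bm v')$ be as in \eqref{eq.eff}.

By \eqref{eq.ident}, $\|\bm h'\|\ge\sqrt p$. By \eqref{eq.cases} and \eqref{eq.ident}, $c=\lambda/\rho\ge1$, and either $c=1$ or $\ip{\bm h'}{\bm v'}\ge-1$. Apply Lemma \ref{lem.compare} to the points of $\mathcal S(\tau,\bm w)$ and use (E4c). This gives
\[
\|\bm h'\|\le\sqrt{(1-10a)p+2}+4a\sqrt p<\sqrt p,
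\]
a contradiction.

\emph{Step 5: one round produces the next good weight.} Suppose that $\mathcal L$ contains a weight good at $\tau$ when round $\tau$ begins. By Step 4 and (E2), the selected estimate has $\hat\tau\le\gamma\sqrt{1+\kappa/2}\,\tau$. Therefore
\begin{align}\label{eq.hat}
\hat\tau\le(1+a)\tau/\gamma .
\end{align}
By (E2), its error is at most $2\tau$ and its tuple $(\lambda,\bm w,\rho,\hat\tau)$ is matched. So \eqref{eq.range} holds with $t=\hat\tau$, and (E4) applies to its effective noise $\bm g_{\rm e}$.

Let $\tau^-$ be the next smaller critical point, if there is one. We claim that \emph{if $\hat\tau\ge\tau_*$, then $\bm w^+$ is good at $\tau^-$.}

We have $\bar{\bm x}/\hat\tau+\bm g_{\rm e}=(\bm u,u_0)$, where $\bm u$ is the vector computed by the decoder and $u_0$ is the last coordinate of $\bm G^T\bm r/\rho$. By \eqref{eq.ident},
\[
\big|\,\|\bm g_{\rm e}\|^2-u_0^2-\Lambda\big|\le\kappa p .
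\]
For any $\bm w'\in\mathcal W$, let $(\bm h,\bm v)$ be the pair of $(\hat\tau,\bm w',\bm g_{\rm e})$. Write $V(\bm w')$ for its value \eqref{eq.V}, and $D=D_{\bm w'}(\bm u)$. Then
\[
\|\bm v\|^2=U_{\bm w'}(\bm u)+u_0^2,\qquad\|\bm h\|^2=\|\bm v\|^2-\|\bm g_{\rm e}\|^2+2\ip{\bm g_{\rm e}}{\bm h}.
\]
Hence $|\widehat V-V|\le2|\ip{\bm g_{\rm e}}{\bm h}-D|+\kappa p$. Both $\|\bm h\|^2$ and $\ip{\bm g_{\rm e}}{\bm h}$ are at most $V$. So (E4b) gives first $D\le2V+p/2$, and then
\begin{align}\label{eq.Vhat}
|\widehat V(\bm w')-V(\bm w')|\le6aV(\bm w')+4ap .
\end{align}

By Lemma \ref{lem.oracle} and (E4a), some $\bm w'\in\mathcal W$ has $V(\bm w')\le\dP+3ap+X=(1-34a)p$. Applying \eqref{eq.Vhat} to $\bm w'$ and to $\bm w^+$ gives $(1-6a)V(\bm w^+)\le(1-19a)p$. Thus $V(\bm w^+)\le(1-13a)p$.

Now let $(\bm h,\bm v)$ be the pair of $(\hat\tau,\bm w^+,\bm g_{\rm e})$. Put $t=\min\{\hat\tau,\tau/\gamma\}$ and $l=\hat\tau/t$, so that $l\in[1,1+a]$ by \eqref{eq.hat}. Put $\tilde{\bm g}=l\bm h+\bm v$. Since $\bar{\bm x}/t+l\bm h=l(\bar{\bm x}/\hat\tau+\bm h)$, the pair of $(t,\bm w^+,\tilde{\bm g})$ is $(l\bm h,\bm v)$. Therefore
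\[
V(t,\bm w^+,\tilde{\bm g})\le l^2(1-13a)p\le(1-11a)p,\qquad\|\tilde{\bm g}-\bm g_{\rm e}\|\le a\sqrt p,\qquad\|\tilde{\bm g}\|\le3\sqrt n .
\]
If $t\le\tau^-$, then $\tilde{\bm g}\in\mathcal S(\tau^-,\bm w^+)$.

Otherwise, the grid points from $\gamma\tau^-$ to $\tau/\gamma$ form a non-empty set with no critical point. Every magnitude is then at least $n^6t$ or at most $n^{-6}\tau^-$. Since $\sigma\le n\tau$, we have $\sigma\le n^{-6}\tau^-$. Change the scale from $t$ to $\tau^-$, keeping $\tilde{\bm g}$ fixed. Use \eqref{eq.large} on the large blocks, and the $1$-Lipschitz property of the projection on the other coordinates. The vectors of the pair move by at most $n^{-2}$, so $V$ changes by at most $1$. Again $\tilde{\bm g}\in\mathcal S(\tau^-,\bm w^+)$.

In both cases $\dist(\bm g_{\rm e},\mathcal S(\tau^-,\bm w^+))\le a\sqrt p$, and (E4c) proves the claim.

\emph{Step 6: conclusion.} By (E1), $\|\bar{\bm x}\|\le\tau_0\le6\sqrt n\|\bar{\bm x}\|$, so $\tau_0$ is critical. If $\|\bm g\|\le2\sqrt n$ and $\ip{\bm g}{\bar{\bm x}}\ge0$, the pair of $(\tau_0,n\bm1,\bm g)$ has $\bm h=-\bar{\bm x}/\tau_0$ and $V\le1$. These $\bm g$ have Gaussian measure at least $1/4$, so $n\bm1$ is good at $\tau_0$.

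Weights never leave $\mathcal L$, so the non-critical rounds do no harm. By Step 5, $\mathcal L$ holds a good weight at each critical round, up to and including the first one with $\hat\tau<\tau_*$.

Let $\sigma=0$. Then $\tau_*=0$, and the induction reaches the smallest critical point $\tau$, unless the decoder stops earlier. There $\bm x^\tau=\bm x$. The weight appended in the preceding critical round is good at $\tau$. By (E3), $\bm x$ is the unique solution in the third step of that round, so the decoder stops. It almost surely never returns a wrong vector. Indeed, all possible outputs lie in a finite set determined by the training rows, and a fixed $\bm z\ne\bm x$ satisfies $\bm A_0\bm z=\bm y_0$ with probability zero.

Let $\sigma>0$. The last round is critical and has $\tau<\gamma\sigma/n$, whereas $\tau_*\ge\sigma/\sqrt p$. In view of \eqref{eq.hat}, some critical round has $\hat\tau<\tau_*$. At the first such round, \eqref{eq.range} gives $\tau\le n^4\tau_*\le n^4\sigma$. This round takes part in the final selection, so $\herr(\hat{\bm x})\le\tau_*$. All rounds in that selection are critical, so (E2) gives $\err(\hat{\bm x})^2\le(1+a)\tau_*^2$. Using $(1+a)p\le m$ and \eqref{eq.X},
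\[
\|\hat{\bm x}-\bm x\|^2+\sigma^2\le\frac{(1+a)p\,\sigma^2}{X}\le\frac{m\sigma^2}{m-\dP-\varepsilon m}.
\]
This is \eqref{eq.main}.

In both cases, the scale decreases by a total factor of at most $n^{C'}R$, which takes $O(n\log(nR))$ rounds. The size of $\mathcal L$ and the number of grid points $\lambda\in[\tau,\tau_0]$ obey the same bound. \qed

\subsection{Proofs of Corollaries \ref{cor.free}--\ref{cor.runs}}\label{app.cor}
For Corollary \ref{cor.free}, run the decoder in parallel for $\varepsilon=2^{-j}$, $1\le j\le\log_2m$, and return the first output. As in Step 6, almost surely no run returns a wrong vector. Let $C$ be the constant of Theorem \ref{thm.main}, and consider the smallest power of two $\varepsilon\ge(CT_L/m)^{1/3}$. It satisfies \eqref{eq.hyp} if $m-\dP>2(CT_L)^{1/3}m^{2/3}$. This follows from \eqref{eq.intro} with a larger constant, by treating the cases $m\ge2\dP$ and $m<2\dP$ separately.

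For Corollary \ref{cor.graph}, we use the depth-first argument of \cite{PSST}. The paths in the search tree between consecutively numbered vertices use each edge at most twice in total. So at most $2E$ consecutive pairs lie in different parts. Hence $\mathcal P$ has a refinement into at most $\min\{q,2E+1\}$ intervals. Refinement does not increase $\dP$, and $T_L$ is increasing for $L\le q$.

For Corollary \ref{cor.runs}, partition the blocks into maximal runs of zero and of non-zero blocks. Then $L\le2J+1$, $T_L\le3T_J$ and $\dP\le ks$. Apply Young's inequality to the remainder in \eqref{eq.intro}. \qed

\subsection{Proof of Proposition \ref{prop.lower}}\label{app.lower}
Take $s$ disjoint groups of $l=\lfloor q/s\rfloor$ blocks. In each group choose one block uniformly at random, and set its first entry to $4\sigma/\sqrt s$. All other entries are zero. Then $\|\bm x\|^2=16\sigma^2$, so the mutual information between $\bm x$ and $(\bm A,\bm y)$ is at most $\frac m2\log17$.

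Two of these $l^s$ signals that lie in one ball of radius $\sigma$ differ in at most $s/8$ groups. Such a ball therefore contains at most $2^sl^{s/8}$ of them. Fano's inequality gives
\[
\tfrac12\log\big(l^{7s/8}2^{-s}\big)\le\tfrac m2\log17+\log2 .
\]
Since $l\ge64$, we have $(s+2)\log2\le\frac12s\log l$. Hence $m\log17\ge\frac38s\log l$, and the claim follows because $\log17<3$. \qed

\end{document}
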